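\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\LTAR}{\mathcal{L}_{\mathrm{TAR}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Pythagorean Proof for\\Trajectory Advantage Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    In this paper, we give a shorter proof of Miyaguchi's identity between
    the loss of trajectory advantage regression and a penalized linear program for the optimal value function.
    The proof writes the Bellman backup as a maximum and applies the Pythagorean theorem once.
\end{abstract}

\section{Introduction}

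Offline path learning (PL) asks for a path of largest yield, given only a fixed sample of paths and their noisy yields.
Miyaguchi~\cite{Miy25} recast it as reinforcement learning (RL)
and introduced a least-squares method for it, trajectory advantage regression (TAR).
The main theorem of that paper says that the TAR loss is the sum of
a penalized linear-programming objective, a noise variance, and a squared overestimation error.

We prove this theorem, with the same hypotheses and conclusion, by inserting one intermediate function.
Let $V$ be the value estimate, $J$ the yield, and $y$ the observation of $J$.
Then the three steps
\[
    V\;\longrightarrow\;\max\{J,V\}\;\longrightarrow\;J\;\longrightarrow\;y
\]
are mutually orthogonal.
Their squared lengths are the Bellman penalty, the overestimation error, and the variance, up to a common factor.

Section~\ref{sec:preliminary} fixes the notation and Section~\ref{sec:reduction} recalls the RL model of PL.
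These two sections contain only definitions, and the whole argument is in Section~\ref{sec:tar}.
Section~\ref{sec:related} compares it with the original proof, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}
\label{sec:preliminary}

The setting is that of~\cite{Miy25}.
We write $\{x\}_+\coloneqq\max\{x,0\}$, so that $\{x-v\}_+=\max\{x,v\}-v$.
A distribution is \emph{supported on} a countable set if that set consists exactly of its points of positive mass.

\paragraph{Offline path learning.}
Fix a finite action set $\Acal$ containing an end marker $\bot$.
Let $\Acal^*$ be the set of finite sequences of actions, $\emptyset$ the empty sequence, and $\oplus$ concatenation.
A sequence is \emph{complete} if $\bot$ occurs at its end and nowhere else.
It is \emph{proper} if it is a prefix of a complete sequence, possibly the whole of it.
In particular, every strict extension of a complete sequence is improper.

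The feasible paths form a finite set $\Psi$ of complete sequences,
and the yield $J:\Acal^*\to[0,1]$ is zero outside $\Psi$.
An observation $(\psi,y)\sim P_{\Psi Y}$ consists of a feasible path $\psi\sim P_\Psi$
and a number $y\in[0,1]$ drawn from a distribution $P_Y(\psi)$ with mean $J(\psi)$.
We set
\[
    \|f\|^2\coloneqq\E_{\psi\sim P_\Psi}\bigl[f(\psi)^2\bigr],
    \qquad
    \sigma^2\coloneqq\E\bigl[\mathrm{Var}(y\mid\psi)\bigr]=\E\bigl[(y-J(\psi))^2\bigr].
\]

\paragraph{Value functions and the penalized linear program.}
Consider a Markov decision process (MDP) with countable state space $\Scal$ and action set $\Acal$.
The optimal value $V^*(s)$ is the largest expected total reward that a policy can collect from state $s$.
The Bellman backup of $V:\Scal\to\R$ is $\Tcal V(s,a)\coloneqq\E[r+V(s')]$,
where $r$ and $s'$ are the reward and the next state after action $a$ at $s$.
Replacing the constraints $\Tcal V\le V$ of the linear program for $V^*$~\cite{Put94} by a quadratic penalty gives the objective
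\begin{align}
    \Lcal(V)&\coloneqq \E_{P_0}[V]+\lambda\,\E_{(s,a)\sim P_1}\bigl[\{\Tcal V(s,a)-V(s)\}_+^2\bigr],
    & V&\ge0.
    \label{eq:lp}
\end{align}
Here $\lambda\ge0$, and the distributions $P_0$ and $P_1$ are supported on $\Scal$ and $\Scal\times\Acal$, respectively.
We need no property of the linear program itself.

\section{PL-to-RL Reduction}
\label{sec:reduction}

The MDP that~\cite{Miy25} attaches to a PL instance has states $\Scal=\Acal^*$ and starts at $\emptyset$.
Action $a$ leads from $s$ to $s\oplus a$.
The reward is drawn from $P_Y(s)$ if $s\in\Psi$ and is zero otherwise.
In this MDP, the definition of the backup reads
\begin{align}
    \Tcal V(s,a)=J(s)+V(s\oplus a).
    \label{eq:backup}
\end{align}

\section{Trajectory Advantage Regression via Pythagoras}
\label{sec:tar}

TAR models $V^*$ with a constant $c_\theta\in\R$ and a nonpositive advantage estimate $A_\theta:\Scal\times\Acal\to\R_{\le0}$.
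For $a^t=(a_1,\ldots,a_t)$, it sets
\begin{align}
    V_\theta(a^t)\coloneqq
    \begin{cases}
        c_\theta+\sum_{k=1}^{t}A_\theta(a^{k-1},a_k) & \text{if $a^t$ is proper},\\
        0 & \text{otherwise},
    \end{cases}
    \label{eq:model}
\end{align}
and it minimizes
\begin{align}
    \LTAR(V_\theta)&\coloneqq \E_{P_0}[V_\theta]+\frac\lambda2\,\E\bigl[(y-V_\theta(\psi))^2\bigr],
    & V_\theta&\ge0.
    \label{eq:tar}
\end{align}
On this domain $0\le V_\theta\le c_\theta$, so all expectations below are finite.

\begin{theorem}[{\cite[Section~4]{Miy25}}]
    \label{thm:main}
    If $P_\Psi$ is supported on $\Psi$, then some distribution $P_1$ supported on $\Scal\times\Acal$ satisfies
    \begin{align}
        \LTAR(V_\theta)=\frac{\lambda\sigma^2}{2}+\Lcal(V_\theta)+\frac\lambda2\,\bigl\|\{V_\theta-V^*\}_+\bigr\|^2
        \label{eq:main}
    \end{align}
    simultaneously for all $\lambda\ge0$ and all $\theta$ with $V_\theta\ge0$.
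\end{theorem}

\begin{proof}
    Let $P_1$ give each state $\psi\in\Psi$ mass $P_\Psi(\psi)/2$,
    spread the remaining half over all the other (countably many) states,
    and choose the action uniformly.
    Write $V\coloneqq V_\theta$ and $M\coloneqq\max\{J,V\}$.

    By~\eqref{eq:model}, appending an action either adds $A_\theta\le0$ to $V$ or resets $V$ to zero,
    and from a state in $\Psi$ it always resets.
    So $V(s\oplus a)\le V(s)$, and one of the two nonnegative summands in~\eqref{eq:backup} is zero.
    Their sum is therefore their maximum, and for every $(s,a)$,
    \[
        \{\Tcal V(s,a)-V(s)\}_+=\max\{J(s),V(s\oplus a),V(s)\}-V(s)=M(s)-V(s).
    \]
    Since $M=V$ outside $\Psi$, this gives
    \begin{align}
        \Lcal(V)=\E_{P_0}[V]+\frac\lambda2\,\|M-V\|^2.
        \label{eq:penalty}
    \end{align}

    The steps $y-J$, $J-M$ and $M-V$ are orthogonal in $L^2(P_{\Psi Y})$:
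    the first has mean zero given $\psi$, and the other two are functions of $\psi$ with product zero.
    By Pythagoras,
    \[
        \E\bigl[(y-V(\psi))^2\bigr]=\sigma^2+\|M-J\|^2+\|M-V\|^2.
    \]
    An episode started in $\Psi$ earns only its first reward, so on $\Psi$ we have $V^*=J$ and $M-J=\{V-V^*\}_+$.
    Multiplying the last display by $\lambda/2$, adding $\E_{P_0}[V]$ and using~\eqref{eq:penalty} gives~\eqref{eq:main}.
\end{proof}

The condition $V_\theta\ge0$ is part of the definition of both losses in~\cite{Miy25}, and it cannot be dropped.
To see this, take a complete sequence $s_0\notin\Psi$ and change the zero function to $-1$ at $s_0$ alone.
Both functions have the form~\eqref{eq:model}.
The change lowers each side of~\eqref{eq:main} by $P_0(s_0)$,
but it also adds $\lambda P_1(\{s_0\}\times\Acal)$ to the right side, which is positive if $\lambda>0$.

Formula~\eqref{eq:penalty} also yields the corollary of~\cite{Miy25} on minimizers, under a weaker assumption.
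Keep $P_1$ as above, and let $\Theta^*$ and $\Theta^*_{\mathrm{TAR}}$ be the sets of parameters
minimizing $\Lcal(V_\theta)$ and $\LTAR(V_\theta)$ subject to $V_\theta\ge0$.
Let $\Kcal$ be the set of nonnegative functions on $\Scal$ that vanish on improper sequences
and never increase when an action is appended.
These are exactly the nonnegative functions of the form~\eqref{eq:model} for some $c\in\R$ and $A\le0$,
as one can take $c=V(\emptyset)$ and $A(s,a)=V(s\oplus a)-V(s)$.
Hence~\eqref{eq:penalty} holds throughout $\Kcal$.

\begin{corollary}
    \label{cor:minimizers}
    If some $V_{\theta^*}$ minimizes $\Lcal$ over $\Kcal$, then $\Theta^*=\Theta^*_{\mathrm{TAR}}$.
\end{corollary}

\begin{proof}
    The function $U(s)\coloneqq\max_{b\in\Acal^*}J(s\oplus b)$ lies in $\Kcal$ and equals $J$ on $\Psi$.
    Take $\theta\in\Theta^*$, so that $V_\theta$ minimizes $\Lcal$ over $\Kcal$, and put $W\coloneqq\min\{V_\theta,U\}\in\Kcal$.
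    On $\Psi$ we have $\{J-W\}_+=\{J-V_\theta\}_+$, so~\eqref{eq:penalty} gives
    \[
        \E_{P_0}[V_\theta-W]=\Lcal(V_\theta)-\Lcal(W)\le0.
    \]
    As $P_0$ is supported on $\Scal$, this forces $V_\theta=W$, and thus $V_\theta\le J=V^*$ on $\Psi$.
    By~\eqref{eq:main}, $\LTAR-\lambda\sigma^2/2$ is then at least $\Lcal$ at every admissible parameter
    and equal to $\Lcal$ on the nonempty set $\Theta^*$.
    The two losses therefore have the same minimizers.
\end{proof}

In~\cite{Miy25}, $V_{\theta^*}$ is assumed to minimize $\Lcal$ over all nonnegative functions.
That implies our assumption, but it can hold only if $V_{\theta^*}=0$.
Indeed, a nonzero $V\in\Kcal$ has $V(\emptyset)>0$.
Lowering this one value by a small $\varepsilon>0$ saves $\varepsilon P_0(\emptyset)$ in~\eqref{eq:lp}
and adds at most $\lambda\varepsilon^2$ to the penalty.
By contrast, our assumption holds whenever the model can represent all of $\Kcal$,
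because truncation at $U$ reduces the minimization to the finite-dimensional compact set $\{V\in\Kcal:V\le U\}$.

\section{Related Work}
\label{sec:related}

Theorem~\ref{thm:main} is due to Miyaguchi~\cite{Miy25}, whose proof is the only earlier one we know of.
The choice of $P_1$ and the truncation used for Corollary~\ref{cor:minimizers} also come from there.
That proof is already elementary, so the gain here is one of economy.
It splits the penalty into expectations over feasible and infeasible states and evaluates the residual separately in each.
It then merges two one-sided squares and finishes with a bias--variance decomposition.
With the function $M$, the two residual computations become one formula valid at every state,
and the two manipulations of squares become one orthogonal expansion.

Neither device is new in itself.
Taking the maximum of the immediate reward and the continuation value is the recursion of optimal stopping~\cite{Sne52},
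and it appears in RL as the max-Bellman operator~\cite{GPN20}.
The orthogonality relations are the textbook ones behind the bias--variance decomposition
and the splitting of a function into positive and negative parts.
Regression of returns on sums of advantages was studied earlier as direct advantage estimation~\cite{PGNS22},
where the advantages are centered under a policy rather than nonpositive.
Our proofs invoke no result of these works.

\section{Conclusion}
\label{sec:conclusion}

We have obtained the TAR identity as the Pythagorean theorem for three orthogonal steps from the estimate to the observation.
The proof uses only that the estimate is nonnegative, nonincreasing along paths, and zero past the end marker.
The functions with these properties also give a realizability assumption under which the two losses have the same minimizers.

Deterministic transitions matter here.
With random transitions, $V^*$ need not be monotone along individual trajectories,
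and we leave open whether a comparable regression identity holds in that case.

\end{document}
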